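# Deconvolution for Any Number of L-convex or Integrally Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tamura proved that the infimal convolution of two L-convex functions on the integer lattice, if finite somewhere, is also a convolution of two L-convex functions for which the infimum is attained. Under the same finiteness assumption, we prove the corresponding statement for any finite number of L-convex functions, of integrally convex functions, and of closed L-convex functions in real variables. The new summands arise from the given ones by a single limit along a ray. A key step is that integrally convex functions are superadditive on finitely many rational cones that depend only on the dimension. The statement fails for convex quadratic functions on $\mathbf Z^3$. Applications include an attainment criterion, a proximity theorem and a closedness theorem for classes of convolutions.

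## 1 Introduction

L-convex functions are one of the two basic classes of discrete convex analysis [11, 12]. The convolution of two of them is called L$_2$-convex, and such functions appear in the duality theory of matroid intersection. The integrally convex functions of Favati and Tardella [3] form a much larger class, which contains the L-, M-, L$_2$- and M$_2$-convex functions [12]. Neither L-convexity nor integral convexity is preserved by convolution [7, 12]. A convolution is therefore studied through its summands, and for this one wants the infimum defining it to be attained. This paper shows that the summands can always be chosen in this way. We begin with the definitions.

Let $V$ be a set of $n\ge1$ elements, let $\mathbf K$ stand for $\mathbf Z$ or $\mathbf R$, and put $\mathbf K_+=\{t\in\mathbf K\mid t\ge0\}$. We write $\chi_S$ for the characteristic vector of $S\subseteq V$, $\mathbf 1$ for $\chi_V$, and $\wedge,\vee$ for the componentwise minimum and maximum. The set on which a function $f$ is finite is $\operatorname{dom}f$. A function is *closed* if it is lower semicontinuous, which is automatic when $\mathbf K=\mathbf Z$.

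In the next three definitions, $f:\mathbf K^V\to\mathbf R\cup\{+\infty\}$ and $\operatorname{dom}f\neq\emptyset$. We call $f$ *L-convex* if

(SBF) $f(p\wedge q)+f(p\vee q)\le f(p)+f(q)$ for all $p,q\in\mathbf K^V$,

(TRF) for some $r\in\mathbf R$, $f(p+\alpha\mathbf 1)=f(p)+\alpha r$ for all $p\in\mathbf K^V$ and $\alpha\in\mathbf K$,

and, when $\mathbf K=\mathbf R$, $f$ is convex [14].

For $\mathbf K=\mathbf Z$ and $z\in\mathbf R^V$, let $N(z)=\{q\in\mathbf Z^V\mid \|q-z\|_\infty<1\}$ and
$$\tilde f(z)=\min\Big\{\sum_{q\in N(z)}\lambda_qf(q)\ \Big|\ \sum_q\lambda_qq=z,\ \sum_q\lambda_q=1,\ \lambda\ge0\Big\},\tag{1}$$
where $0\cdot(+\infty)=0$. We call $f$ *integrally convex* if $\tilde f$ is convex. A set is L-convex or integrally convex if its indicator function is.

A *conic cover* is a finite family $\mathcal C$ of polyhedral cones with union $\mathbf R^V$. When $\mathbf K=\mathbf Z$, we require the cones to be rational. Following Kobayashi, Murota and Weismantel [6], we call $f$ *$\mathcal C$-superadditive* if

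(CS) $f(x+u)+f(x+w)\le f(x)+f(x+u+w)$ for all $x\in\mathbf K^V$, $C\in\mathcal C$ and $u,w\in C\cap\mathbf K^V$.

A *decomposition* of $p\in\mathbf K^V$ is an $m$-tuple of vectors in $\mathbf K^V$ with sum $p$. The *convolution* $g=g_1\Box\cdots\Box g_m$ is
$$g(p)=\inf\{g_1(p_1)+\cdots+g_m(p_m)\mid p_1+\cdots+p_m=p,\ p_i\in\mathbf K^V\}.\tag{2}$$
It is *exact* if the infimum is attained for every $p$.

Tamura [17] observed that a convolution of two L-convex functions on $\mathbf Z^V$ need not be exact. He proved that every L$_2$-convex function is nevertheless an exact convolution of some pair of L-convex functions. The later accounts known to us, such as [12, Note 8.37] and [8], also treat only two L-convex summands. His proof uses the fact that the decompositions of a point form a lattice, with meet $(p_1\wedge q_1,\,p_2\vee q_2)$, on which the objective is submodular. This argument is not available for three summands, or for integrally convex summands. Convexity alone cannot replace it, as the following example shows.

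**Example 1** For $p\in\mathbf Z^3$ put $\ell(p)=p(1)+\sqrt2\,p(2)$, and consider the convex quadratic functions
$$g_1(p)=\big(\ell(p)-\tfrac12p(3)\big)^2+p(3)(p(3)-1),\qquad g_2(p)=\big(\ell(p)+\tfrac12p(3)\big)^2+p(3)(p(3)-1).$$
Since $\mathbf Z+\sqrt2\,\mathbf Z$ is dense in $\mathbf R$, their convolution over $\mathbf Z^3$ is
$$g(p)=\min\big\{\tfrac12\big(\ell(p)+\tfrac12(k-j)\big)^2+j(j-1)+k(k-1)\ \big|\ j,k\in\mathbf Z,\ j+k=p(3)\big\}.$$
As $\ell$ never takes the values $\pm\frac12$, we get $\min g=0$ and $\arg\min g=\{(0,0,0),(0,0,2)\}$.

Suppose that $g$ is an exact convolution of $f_1,\dots,f_s$. In an optimal decomposition of a minimizer of $g$, the $i$-th part must minimize $f_i$. Conversely, a sum of minimizers of the $f_i$ minimizes $g$. Hence
$$\arg\min g=\arg\min f_1+\cdots+\arg\min f_s.\tag{3}$$
Some $\arg\min f_i$ is then of the form $\{q,\,q+(0,0,2)\}$ and omits its midpoint. So $g$ is not an exact convolution of restrictions of convex functions to $\mathbf Z^3$, however many summands are allowed. ∎

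Our main result is that this cannot happen in any of the classes defined above.

**Theorem 2** *Let $\mathcal F$ be one of the following classes:*

(i) *the L-convex functions on $\mathbf Z^V$;*

(ii) *the integrally convex functions on $\mathbf Z^V$;*

(iii) *the closed L-convex functions on $\mathbf R^V$;*

(iv) *the closed $\mathcal C$-superadditive functions on $\mathbf K^V$, for a fixed conic cover $\mathcal C$.*

*Let $m\ge1$ and $g_1,\dots,g_m\in\mathcal F$, and assume that $g=g_1\Box\cdots\Box g_m$ is finite at some point. Then there are $d_i\in\mathbf K^V$ and $c_i\in\mathbf R$, with $\sum_id_i=0$ and $\sum_ic_i=0$, that have the following properties.*

(a) *The limits*
$$\hat g_i(p)=\lim_{t\to\infty,\ t\in\mathbf K}\big(g_i(p+td_i)-tc_i\big)\qquad(p\in\mathbf K^V)\tag{4}$$
*exist in $\mathbf R\cup\{+\infty\}$ and define functions $\hat g_i\in\mathcal F$.*

(b) *For every $p\in\mathbf K^V$,*
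$$g(p)=\min\{\hat g_1(p_1)+\cdots+\hat g_m(p_m)\mid p_1+\cdots+p_m=p,\ p_i\in\mathbf K^V\}.$$

(c) *There is a function $\varepsilon:\mathbf K_+\to\mathbf R_+$, tending to $0$ at infinity and independent of $p$, such that every $p\in\operatorname{dom}g$ has a decomposition with*
$$\sum_ig_i(p_i+td_i)\le g(p)+\varepsilon(t)\qquad(t\in\mathbf K_+).$$

Tamura's theorem follows from class (i) with $m=2$. Even in that case Theorem 2 says more. The construction in [17] modifies the summands in up to $n$ successive rounds, whereas (4) is a single limit, and (c) gives one rate of convergence for all points.

The functions in Example 1 satisfy (CS) for the cones cut out by the planes $\ell(p)=\pm\frac12p(3)$ and $p(3)=0$. So rationality of the cones cannot be dropped from (iv) when $\mathbf K=\mathbf Z$.

We prove the theorem for class (iv) and reduce the other classes to it. Cone superadditivity of L-convex functions is due to [6]. For integrally convex functions, inequalities of the form (CS) are known when $n=2$ [9, Proposition 3.3] and for certain subclasses [6, 10]. We establish them in general. Let $\mathcal H$ be the finite set of linear hyperplanes of $\mathbf R^V$ spanned by vectors in $\{0,\pm1\}^V$. The closures of the connected components of $\mathbf R^V\setminus\bigcup\mathcal H$ form a rational conic cover, which we denote by $\mathcal C_V$.

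**Theorem 3** *Every integrally convex function on $\mathbf Z^V$ is $\mathcal C_V$-superadditive.*

We give four applications of Theorem 2. The first decides whether the given summands need to be changed at all. For two L-convex functions on $\mathbf Z^V$, the equivalence of (a) and (b) is [17, Theorem 16].

**Theorem 4** *Under the assumptions of Theorem 2, and with the vectors $d_i$ constructed in Section 2, the following are equivalent.*

(a) *The infimum in* (2) *is attained for some $p\in\operatorname{dom}g$.*

(b) *It is attained for every $p\in\operatorname{dom}g$.*

(c) *For each $i$ there is $p_i$ such that $t\mapsto g_i(p_i+td_i)$ is finite and affine on $\mathbf K_+$.*

The next two extend Theorems 3–5 of [17]. The case $\alpha=1$ of Theorem 5 is a local criterion for global minimality.

**Theorem 5** *Let $g$ be a convolution of $m$ integrally convex functions on $\mathbf Z^V$, let $p\in\operatorname{dom}g$, and let $\alpha$ be a positive integer.*

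(a) *If $g(p)\le g(p+\alpha e)$ for all $e\in\{0,\pm1\}^V$, then $g$ has a minimizer $p^*$ with*
$$\|p^*-p\|_\infty\le m(\alpha-1)(n+1)!/2^{n-1}.$$

(b) *If the summands are L-convex, $g(p+\mathbf 1)=g(p)$, and $g(p)\le g(p+\alpha\chi_S)$ for all $S\subseteq V$, then $g$ has a minimizer $p^*$ with*
$$p\le p^*\le p+m(n-1)(\alpha-1)\mathbf 1.$$

**Theorem 6** *If a convolution of $m$ integrally convex (respectively, L-convex) functions on $\mathbf Z^V$ attains a finite minimum, then its set of minimizers is a Minkowski sum of $m$ integrally convex (respectively, L-convex) sets.*

The last application extends deconvolution to limits. It shows in particular that L$_2$-convexity is preserved by pointwise limits that are finite somewhere and nowhere $-\infty$.

**Theorem 7** *Let $\mathbf K=\mathbf Z$, let $\mathcal F$ be class* (i), (ii) *or* (iv)*, and fix $m$. Suppose that $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, with $\operatorname{dom}g\ne\emptyset$, is a pointwise limit of convolutions of $m$ members of $\mathcal F$. Then $g$ is an exact convolution of $m$ members of $\mathcal F$.*

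Two of our tools come from earlier work. Taking a limit along a ray after subtracting the asymptotic slope is the device of [17, Propositions 13 and 14]; see [1] for a related reduction in convex programming. Splitting a vector into generators of a common cone is the technique of Graver [4] and of Cook, Gerards, Schrijver and Tardos [2]. It was applied to superadditive objectives in [6, 13] to obtain optimality criteria.

Section 2 proves Theorems 3 and 2. Section 3 proves Theorems 4–7 and ends with bounds on the size of the vectors $d_i$ for L-convex summands.

## 2 Proof of the Main Result

We first show that classes (i)–(iii) are contained in classes of type (iv). For each ordering $v_1,\dots,v_n$ of $V$, take the cone $\{u\mid u(v_1)\ge\cdots\ge u(v_n)\}$. These cones form a conic cover $\mathcal B$. We include a proof of the next fact (see [6]) in the form needed here, with infinite values allowed.

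**Proposition 8** *Every L-convex function $f$ on $\mathbf K^V$ is $\mathcal B$-superadditive.*

*Proof.* After subtracting a linear function, we may assume $r=0$ in (TRF). Fix $C\in\mathcal B$. Call $u\in C\cap\mathbf K^V$ *good* if (CS) holds for this $u$, all $x$ and all $w\in C\cap\mathbf K^V$. In checking this, we may assume that $x$ and $y=x+u+w$ lie in $\operatorname{dom}f$.

Let $u=\alpha\chi_S$, where $\alpha\in\mathbf K_+$ and $S$ is an initial segment of the ordering that defines $C$. Adding a multiple of $\mathbf 1$ to $w$, we may assume $w\ge0$ on $S$ and $w\le0$ outside $S$. Put $w^+=w\vee0$. Then $x+u+w^+=x\vee y\in\operatorname{dom}f$. Applying (SBF) to the pairs $(x+\alpha\mathbf 1,\ x+u+w^+)$ and $(x+w^+,\ y)$ gives
$$\begin{aligned}f(x+u)+f(x+w^+)&\le f(x)+f(x+u+w^+),\\ f(x+w)+f(x+u+w^+)&\le f(x+w^+)+f(y).\end{aligned}$$
Read in order, these inequalities show that all their terms are finite. Adding them shows that $u$ is good.

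Next let $u=u'+u''$ with $u',u''$ good. By (CS) for $u''$ and $u'+w$, we have $x+u'+w\in\operatorname{dom}f$. Furthermore,
$$\begin{aligned}f(x+u')+f(x+w)&\le f(x)+f(x+u'+w),\\ f(x+u)+f(x+u'+w)&\le f(x+u')+f(y).\end{aligned}$$
Again all terms are finite, and adding shows that $u$ is good. Up to a multiple of $\mathbf 1$, every $u\in C\cap\mathbf K^V$ is a sum of vectors $\alpha\chi_S$ as above. This completes the proof. ∎

**Proof of Theorem 3.** Let $f$ be integrally convex, $C\in\mathcal C_V$ and $u,w\in C\cap\mathbf Z^V$. We may assume $x,\ x+u+w\in\operatorname{dom}f$. Call a nonempty polyhedron *unit-spanned* if the linear space parallel to its affine hull is spanned by vectors in $\{0,\pm1\}^V$. This property is preserved by Minkowski sums. For a function $\varphi$ and $a\in\mathbf R^V$, write $\varphi[-a]=\varphi-\langle a,\cdot\rangle$.

Choose a bounded box $B\subset\mathbf R^V$ with integral vertices that contains the four points in (CS). Let $\varphi$ equal $\tilde f$ on $B$ and $+\infty$ elsewhere. Then $\varphi$ is convex and agrees with $f$ on $B\cap\mathbf Z^V$. Since $N(z)\subseteq B$ for $z\in B$, its epigraph is the convex hull of the points $(q,f(q))$, $q\in B\cap\operatorname{dom}f$, plus the upward ray. Thus $\varphi$ is polyhedral.

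If $z$ minimizes $\varphi[-a]$, then so does every point with positive weight in an optimal combination in (1). Hence $\arg\min\varphi[-a]$ is a finite union of polytopes, each having its vertices among those of one integral unit cube. One of these polytopes has the same dimension as the union, and therefore the same affine hull. So $\arg\min\varphi[-a]$ is unit-spanned.

For $M>0$ define
$$\varphi_M(z)=\min\{\varphi(z')+M\|z-z'\|_1\mid z'\in B\}\qquad(z\in\mathbf R^V).$$
This is a finite polyhedral convex function [15, Corollary 19.3.4]. Since $\varphi$ is closed and bounded below, $\varphi_M\to\varphi$ pointwise as $M\to\infty$. Whenever $\varphi_M[-a]$ has a minimizer, the argument for (3) gives
$$\arg\min\varphi_M[-a]=\arg\min\varphi[-a]+\arg\min\,(M\|\cdot\|_1)[-a].$$
The last set is a cone generated by signed unit vectors. So every nonempty $\arg\min\varphi_M[-a]$ is unit-spanned.

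It suffices to prove (CS) for $\varphi_M$, for all real $x$ and all real $u,w\in C$. By continuity we may assume that $u$ lies on no hyperplane of $\mathcal H$. Write $\varphi_M=\max_j\ell_j$, where the $\ell_j$ are finitely many affine functions with distinct gradients $a_j$. For $j\ne k$ let
$$Q_{jk}=\{z\mid\varphi_M(z)=\ell_j(z)=\ell_k(z)\}.$$
This polyhedron has dimension at most $n-1$. If it is nonempty, it equals $\arg\min\varphi_M[-(a_j+a_k)/2]$. Hence, if its dimension is $n-1$, the hyperplane $(a_k-a_j)^\perp$ belongs to $\mathcal H$. In that case $C$ lies on one side of this hyperplane and $u$ does not lie on it, so
$$\langle a_k-a_j,u\rangle\ge0\quad\Longrightarrow\quad\langle a_k-a_j,w\rangle\ge0.\tag{5}$$

For almost every $z$, the segment $[z,z+u]$ has its endpoints outside all $Q_{jk}$ and misses every $Q_{jk}$ of dimension at most $n-2$. Traverse such a segment from $z$ to $z+u$. Whenever $\varphi_M$ changes from $\ell_j$ to $\ell_k$, the set $Q_{jk}$ has dimension $n-1$, and convexity gives $\langle a_k-a_j,u\rangle\ge0$. Summing the conclusions of (5) over these changes, we get
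$$\langle\nabla\varphi_M(z+u)-\nabla\varphi_M(z),\,w\rangle\ge0.$$
Therefore the Lipschitz function $z\mapsto\varphi_M(z+u)-\varphi_M(z)$ is nondecreasing along almost every line of direction $w$, and by continuity along all of them. Comparing its values at $x$ and $x+w$ gives (CS). ∎

**Proposition 9** *Each class $\mathcal F$ of Theorem 2 is invariant under translations by $\mathbf K^V$ and under addition of constants. If $f^k\in\mathcal F$ converge pointwise to a closed function $f:\mathbf K^V\to\mathbf R\cup\{+\infty\}$ with $\operatorname{dom}f\ne\emptyset$, then $f\in\mathcal F$.*

*Proof.* The first assertion is clear. Conditions (SBF), (CS) and convexity pass to the limit. For (TRF), let $r^k$ be the constant of $f^k$ and take $p\in\operatorname{dom}f$. Both sequences $f^k(p\pm\mathbf 1)=f^k(p)\pm r^k$ converge in $\mathbf R\cup\{+\infty\}$. So $r^k$ has a finite limit, and (TRF) passes to the limit too.

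Finally, the minimum in (1) is attained at one of the finitely many vertices of the polytope of admissible weights, and this polytope does not depend on the function. Hence $\widetilde{f^k}\to\tilde f$ pointwise, and integral convexity passes to the limit. ∎

From now on, $g_1,\dots,g_m$ are closed and $\mathcal C$-superadditive, and their convolution $g$ is finite at some point. Let $E=(\mathbf K^V)^m$. For $x=(x_1,\dots,x_m)\in E$ put
$$G(x)=\sum_ig_i(x_i),\qquad Ax=\sum_ix_i,\qquad W=\{w\in E\mid Aw=0\}.$$
Thus $g(p)=\inf\{G(x)\mid Ax=p\}$. The symbol $\|\cdot\|$ denotes the $\ell_1$-norm.

A *cell* is a product $C_1\times\cdots\times C_m$ of cones of $\mathcal C$. The cells cover $(\mathbf R^V)^m$. The function $G$ is closed and satisfies (CS) whenever $u$ and $w$ lie in a common cell.

We use the following standard fact [16, Corollary 7.1a and Theorem 16.4]. If $D$ is a polyhedral cone, rational when $\mathbf K=\mathbf Z$, then $D\cap E$ is the set of $\mathbf K_+$-combinations of finitely many of its elements. We call these elements *generators*.

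The next proposition takes the place of [17, Proposition 9].

**Proposition 10** *There is $\kappa>0$, depending only on $\mathbf K$, $\mathcal C$ and $m$, such that for all $x,y\in E$ some $u\in E$ satisfies*
$$Au=Ay-Ax,\qquad\|u\|\le\kappa\|Ay-Ax\|,\qquad G(x+u)+G(y-u)\le G(x)+G(y).$$
*Moreover, $g$ never takes the value $-\infty$.*

*Proof.* For each cell $C$ and each closed orthant $O$ of $\mathbf R^V$, fix generators of $\{z\in C\cap E\mid Az\in O\}$. Choose $\kappa>0$ with $\|h\|\le\kappa\|Ah\|$ for all these generators $h$ with $Ah\ne0$.

Write $y-x=\sum_h\lambda_hh$ in terms of the generators of one such set, and let $u$ be the sum of the terms with $Ah\ne0$. Then $Au=Ay-Ax$. The vectors $Ah$ lie in one orthant, so $\|Au\|=\sum_h\lambda_h\|Ah\|\ge\|u\|/\kappa$. The vectors $u$ and $y-x-u$ lie in one cell, so (CS) gives the last inequality.

Now fix $p\in\operatorname{dom}g$ and $x\in\operatorname{dom}G$ with $Ax=p$. Let $q\in\mathbf K^V$. For every $y$ with $Ay=q$, the corresponding $u$ satisfies $A(y-u)=p$, whence
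$$G(y)\ge G(x+u)+g(p)-G(x).$$
The closed function $G$ is bounded below on the compact set $\{x+u\mid u\in E,\ \|u\|\le\kappa\|q-p\|\}$. Hence $g(q)>-\infty$. ∎

We next compare $G$ on parallel rays.

**Proposition 11** *For each $h\in E$ there is $\rho>0$ such that*
$$G(x+sh)+G(y+th)\le G(x)+G(y+(t+s)h)\tag{6}$$
*for all $x,y\in E$ and $s,t\in\mathbf K_+$ with $t\ge\rho\|y-x\|$.*

*Proof.* The cells are closed and finite in number. So we can choose $\rho$ such that every cell not containing $h$ has distance more than $1/\rho$ from $h$. If $t=0$, then $y=x$ and (6) is trivial. Otherwise, a cell containing $h+(y-x)/t$ also contains $h$. It thus contains $sh$ and $y-x+th$, and (6) is (CS) for these two vectors. ∎

Define
$$R=\{h\in W\mid G(x+th)\le G(x)\text{ for all }x\in E,\ t\in\mathbf K_+\}.$$
This set is closed under $\mathbf K_+$-combinations.

**Proposition 12** *Let $y\in\operatorname{dom}G$ and $h\in W$. If $G(y+t_kh)$ is bounded above for some sequence $t_k\to\infty$ in $\mathbf K_+$, then $h\in R$.*

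*Proof.* Put $\psi(t)=G(y+th)$. For $t\le t_k$, (CS) gives $\psi(t)+\psi(t_k-t)\le\psi(0)+\psi(t_k)$. So $\psi$ is finite on $\mathbf K_+$.

By (CS) with $u=w$, the function $\psi$ is midpoint convex. It is therefore a convex sequence if $\mathbf K=\mathbf Z$ and, being closed, a convex function if $\mathbf K=\mathbf R$. As $\psi(t_k)$ is bounded above, $\psi$ is nonincreasing. Given $x$ and $s$, inequality (6) with large $t$ now yields $G(x+sh)\le G(x)$. ∎

We can now choose the direction. For each cell $C$ fix a finite set $H_C$ of generators of $C\cap W$, and let $H=\bigcup_CH_C$. Put
$$d=(d_1,\dots,d_m)=\sum_{h\in H\cap R}h,\qquad\hat G(x)=\lim_{t\to\infty}G(x+td).$$
Since $d\in R$, we have $\sum_id_i=0$, and the limit is that of a nonincreasing function. Also
$$-\infty<g(Ax)\le\hat G(x)\le G(x),\qquad\hat G(x+td)=\hat G(x)\qquad(x\in E,\ t\in\mathbf K).\tag{7}$$
Let $\rho$ be the constant of Proposition 11 for $h=d$. Letting $s\to\infty$ in (6), we obtain
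$$G(y+td)\le\hat G(y)+\big(G(x)-\hat G(x)\big)\qquad(x\in\operatorname{dom}G,\ y\in E,\ t\ge\rho\|y-x\|).\tag{8}$$

**Proposition 13** *The function $\hat G$ is closed.*

*Proof.* Let $y^k\to y$ and $\delta>0$. Moving a point of $\operatorname{dom}G$ far enough along $d$, we find $x\in\operatorname{dom}G$ with $G(x)-\hat G(x)\le\delta$. Choose $t\in\mathbf K_+$ with $t\ge\rho\sup_k\|y^k-x\|$. By the closedness of $G$ and (8),
$$\hat G(y)\le G(y+td)\le\liminf_kG(y^k+td)\le\liminf_k\hat G(y^k)+\delta.$$
As $\delta$ is arbitrary, the assertion follows. ∎

**Proposition 14** *For every $p\in\operatorname{dom}g$ there is $x\in E$ with $Ax=p$ and $\hat G(x)=g(p)$.*

*Proof.* Take $y\in\operatorname{dom}G$ with $Ay=p$. Take $w^k\in W$ with $G(y+w^k)\to g(p)$ and $G(y+w^k)\le g(p)+1$. Passing to a subsequence, we may assume that all $w^k$ lie in one cell $C$. Write
$$w^k=\sum_{h\in H_C}\lambda_h^kh\qquad(\lambda_h^k\in\mathbf K_+).$$
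For $h\in H_C$, both $\lambda_h^kh$ and $w^k-\lambda_h^kh$ lie in $C\cap W$. By (CS),
$$G(y+\lambda_h^kh)+g(p)\le G(y+\lambda_h^kh)+G(y+w^k-\lambda_h^kh)\le G(y)+G(y+w^k).$$
Hence $G(y+\lambda_h^kh)\le G(y)+1$. By Proposition 12, the sequence $(\lambda_h^k)_k$ is bounded for every $h\in H_C\setminus R$. So the points
$$x^k=y+\sum_{h\in H_C\setminus R}\lambda_h^kh$$
form a bounded sequence, and $Ax^k=p$.

If $t\in\mathbf K_+$ is at least as large as all $\lambda_h^k$ with $h\in H_C$, then $(x^k+td)-(y+w^k)$ is a $\mathbf K_+$-combination of $H\cap R$, and so lies in $R$. Therefore
$$\hat G(x^k)\le G(x^k+td)\le G(y+w^k).$$
Let $x$ be a cluster point of $(x^k)$. Then $Ax=p$, and $\hat G(x)\le g(p)$ by Proposition 13. Equality follows from (7). ∎

It remains to split $\hat G$ into $m$ summands. The argument follows [17, Proposition 13 (d), (e)].

**Proposition 15** *There are $c_i\in\mathbf R$ with $\sum_ic_i=0$ such that the limits* (4) *exist in $\mathbf R\cup\{+\infty\}$. The functions $\hat g_i$ are closed, have nonempty domains, and satisfy $\hat G(x)=\sum_i\hat g_i(x_i)$.*

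*Proof.* Let $x\in\operatorname{dom}G$ and $\psi_i(t)=g_i(x_i+td_i)$ for $t\in\mathbf K_+$. These functions are finite because $d\in R$, and they are convex as in the proof of Proposition 12. So each difference $\psi_i(t+1)-\psi_i(t)$ is nondecreasing and has a limit $c_i(x_i)\in\mathbf R\cup\{+\infty\}$.

Since $\sum_i\psi_i$ has the finite limit $\hat G(x)$, we get $\sum_ic_i(x_i)=0$. In particular, each $c_i(x_i)$ is finite. We can vary one $x_i$ in $\operatorname{dom}g_i$ while keeping the others fixed, so $c_i=c_i(x_i)$ does not depend on $x_i$.

Each function $\psi_i(t)-tc_i$ is convex and has nonpositive increments over unit steps, so it is nonincreasing. The sum of these functions is bounded below, so each has a finite limit. Thus $\hat g_i$ is defined and finite on $\operatorname{dom}g_i$.

For any other $p$, either $g_i(p+td_i)=+\infty$ for all $t\in\mathbf K_+$, and the limit is $+\infty$, or the preceding argument applies to some point $p+t_0d_i$. Summing (4) gives $\hat G(x)=\sum_i\hat g_i(x_i)$ for all $x\in E$. Fixing $x_j\in\operatorname{dom}g_j$ for $j\ne i$ and using Proposition 13, we see that $\hat g_i$ is closed. ∎

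**Proof of Theorem 2.** By Proposition 8 and Theorem 3, the construction above applies to all four classes. Assertion (a) follows from Propositions 15 and 9.

By (7) and Proposition 15, every decomposition of any $p$ satisfies $\sum_i\hat g_i(p_i)\ge g(p)$. If $g(p)=+\infty$, equality holds for all decompositions. Otherwise $p\in\operatorname{dom}g$ by Proposition 10, and Proposition 14 supplies a decomposition with equality. This proves (b).

For (c), fix any $x^0\in\operatorname{dom}G$ and put
$$\varepsilon(t)=G(x^0+td)-\hat G(x^0).\tag{9}$$
This function is nonnegative and tends to $0$. Given $p\in\operatorname{dom}g$, take $y$ with $Ay=p$ and $\hat G(y)=g(p)$. Take $t_0\in\mathbf K_+$ with $t_0\ge\rho\|y-x^0\|$. Apply (8) to the points $x^0+td$ and $y+td$, with step $t_0$. In view of (7), this gives
$$G(y+t_0d+td)\le g(p)+\varepsilon(t)\qquad(t\in\mathbf K_+).$$
So $y+t_0d$ is the required decomposition. ∎

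## 3 Applications

We now derive Theorems 4–7, keeping the notation of Section 2.

**Proof of Theorem 4.** Suppose that $x$ attains the infimum for $p\in\operatorname{dom}g$. Then $g(p)\le G(x+td)\le G(x)=g(p)$ for all $t\in\mathbf K_+$. The finite convex functions $t\mapsto g_i(x_i+td_i)$ have a constant sum, so each is affine. Thus (a) implies (c).

If (c) holds, take $x^0=(p_1,\dots,p_m)$ in (9). Then $\varepsilon$ is affine and tends to $0$, so it vanishes identically. Theorem 2 (c), with this $\varepsilon$, now gives (b). Finally, (b) implies (a) because $\operatorname{dom}g\ne\emptyset$. ∎

**Proof of Theorem 5.** We use two known proximity theorems for a function $f$ and a point $q\in\operatorname{dom}f$.

- If $f$ is integrally convex and $f(q)\le f(q+\alpha e)$ for all $e\in\{0,\pm1\}^V$, then $f$ has a minimizer $q^*$ with $\|q^*-q\|_\infty\le(\alpha-1)(n+1)!/2^{n-1}$ [9, Theorem 5.1].
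- If $f$ is L-convex with $r=0$ and $f(q)\le f(q+\alpha\chi_S)$ for all $S\subseteq V$, then $f$ has a minimizer $q^*$ with $q\le q^*\le q+(n-1)(\alpha-1)\mathbf 1$ ([5], [12, Theorem 7.18]).

By Theorem 2, $p$ has a decomposition with $g(p)=\sum_i\hat g_i(p_i)$. Changing only its $i$-th part, we find
$$g(p+z)-g(p)\le\hat g_i(p_i+z)-\hat g_i(p_i)\qquad(z\in\mathbf Z^V).$$
So each pair $(\hat g_i,p_i)$ satisfies the hypothesis of the relevant proximity theorem. In case (b), the choices $z=\pm\mathbf 1$ show that $r=0$ for $\hat g_i$. We obtain minimizers $p_i^*$ of the functions $\hat g_i$. Their sum minimizes $g$ and obeys the stated bound. ∎

**Proof of Theorem 6.** Since $g$ is the exact convolution of the $\hat g_i$, the argument for (3) gives $\arg\min g=\sum_i\arg\min\hat g_i$. A nonempty set of minimizers of an integrally convex function is integrally convex [12, Proposition 3.28]. The corresponding fact for L-convex functions is immediate from (SBF) and (TRF). ∎

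**Proof of Theorem 7.** Let $g^k\to g$ be the given convolutions and fix $p\in\operatorname{dom}g$. We may assume that every $g^k(p)$ is finite. Apply Theorem 2 to $g^k$. Translate the new summands by the parts of an optimal decomposition of $p$, and subtract constants. This yields $f_i^k\in\mathcal F$ with $f_i^k(0)=0$ and
$$g^k(p+q)-g^k(p)=\min\{F^k(u)\mid Au=q\},\qquad F^k(u)=\sum_if_i^k(u_i).\tag{10}$$
In particular, $f_i^k(q)\ge g^k(p+q)-g^k(p)$, so $f_i^k(q)$ is bounded below in $k$ for each $q$. By a diagonal argument, we may assume that each $f_i^k$ converges pointwise to some $f_i:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$. We have $f_i(0)=0$, and $f_i\in\mathcal F$ by Proposition 9. Moreover,
$$\sum_if_i(u_i)\ge g(p+Au)-g(p)\qquad(u\in E).\tag{11}$$

Fix $q\in\mathbf Z^V$. Apply Proposition 10 to $F^k$, with $x=0$ and with $y$ a minimizer in (10). Since $A(y-u)=0$, we have $F^k(y-u)\ge0$. So $u$ is also a minimizer in (10), and $\|u\|\le\kappa\|q\|$.

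One conic cover serves all members of $\mathcal F$, so $\kappa$ does not depend on $k$. There are finitely many integral $u$ with $\|u\|\le\kappa\|q\|$, and one of them is a minimizer for infinitely many $k$. This $u$ gives equality in (11). Hence $g$ is the exact convolution of $f_1(\cdot-p)+g(p),\,f_2,\dots,f_m$. ∎

We close with the size of the direction $d$ for L-convex summands, where two summands and three summands behave very differently.

**Theorem 16** *Consider class* (i) *of Theorem 2.*

(a) *If $m=2$, one can take $d_1=-d_2\in\{0,1,\dots,n-1\}^V$.*

(b) *For every $s\ge1$ there is an instance with $m=3$ and $n=3s$ in which every choice of vectors satisfying Theorem 2 has $\max_vd_3(v)-\min_vd_3(v)\ge2^{s-1}$.*

*Proof.* (a) Take $\mathcal C=\mathcal B$ and the vector $d$ of Section 2. Write $d_1=\alpha_0\mathbf 1+\sum_{j=1}^k\alpha_j\chi_{S_j}$, where $S_1\subset\cdots\subset S_k$, $k\le n-1$, and $\alpha_1,\dots,\alpha_k$ are positive integers. The vectors $e_j=(\chi_{S_j},-\chi_{S_j})$ and $\pm(\mathbf 1,-\mathbf 1)$ lie in one cell. For $y\in\operatorname{dom}G$ and $t\in\mathbf Z_+$, (CS) gives
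$$G(y+t\alpha_je_j)+g(Ay)\le G(y)+G(y+td)\le2G(y).$$
So $e_j\in R$ by Proposition 12. Also, $G$ is invariant under translation by $(\mathbf 1,-\mathbf 1)$, by (TRF) and $g>-\infty$.

Put $d'=\sum_je_j\in R$ and $\alpha=\max\{1,\alpha_1,\dots,\alpha_k\}$. Then
$$G(x+t\alpha d')\le G(x+td)\le G(x+td')\qquad(x\in E,\ t\in\mathbf Z_+),$$
so $d'$ defines the same function $\hat G$ as $d$. In particular, Proposition 14 remains valid. The other steps of the proof of Theorem 2 use only $d\in R$, so $d'$ may replace $d$.

(b) Let $V$ consist of the $3s$ triples
$$(0,0,0),\qquad(k,0,k),\ (0,k,k)\quad(1\le k\le s),\qquad(k,k,k+1)\quad(1\le k<s).$$
Let $P_i$ be the L-convex set of all $p\in\mathbf Z^V$ such that $p(v)$ depends only on the $i$-th entry of $v$. For vectors in $P_1,P_2,P_3$, denote the value belonging to entry $k$ by $\alpha_k,\beta_k,\gamma_k$, respectively. Let $g_1$ and $g_2$ be the indicator functions of $P_1$ and $P_2$. Let $g_3$ equal $\exp(\gamma_0-\gamma_1)$ on $P_3$ and $+\infty$ elsewhere. All three functions are L-convex.

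The decompositions of $0$ in $P_1\times P_2\times P_3$ are the integral solutions of $\alpha_i+\beta_j+\gamma_k=0$ for $(i,j,k)\in V$. They are given by $\alpha_0+\beta_0+\gamma_0=0$ and
$$\gamma_k-\gamma_0=\alpha_0-\alpha_k=\beta_0-\beta_k=2^{k-1}\tau\qquad(1\le k\le s),$$
where $\tau\in\mathbf Z$ is arbitrary. So $g(0)=0$, and this infimum is not attained.

Now let $d_i$ and $c_i$ satisfy Theorem 2. Since $\operatorname{dom}\hat g_i\ne\emptyset$, we have $d_i\in P_i$, so $(d_1,d_2,d_3)$ is one of the above solutions. If $\tau=0$, each $d_i$ is a multiple of $\mathbf 1$. This forces $c_i=0$ and $\hat g_i=g_i$, contrary to Theorem 2 (b). Hence $|\tau|\ge1$, and two entries of $d_3$ differ by at least $2^{s-1}$. ∎

## References

[1] R. A. Abrams (1975). Projections of convex programs with unattained infima, *SIAM J. Control*, **13**, 706–718.

[2] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos (1986). Sensitivity theorems in integer linear programming, *Math. Program.*, **34**, 251–264.

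[3] P. Favati and F. Tardella (1990). Convexity in nonlinear integer programming, *Ricerca Operativa*, **53**, 3–44.

[4] J. E. Graver (1975). On the foundations of linear and integer linear programming I, *Math. Program.*, **9**, 207–226.

[5] S. Iwata and M. Shigeno (2002). Conjugate scaling algorithm for Fenchel-type duality in discrete convex optimization, *SIAM J. Optim.*, **13**, 204–211.

[6] Y. Kobayashi, K. Murota, and R. Weismantel (2012). Cone superadditivity of discrete convex functions, *Math. Program.*, **135**, 25–44.

[7] S. Moriguchi and K. Murota (2019). Projection and convolution operations for integrally convex functions, *Discrete Appl. Math.*, **255**, 283–298.

[8] S. Moriguchi and K. Murota (2021). Note on the polyhedral description of the Minkowski sum of two L-convex sets, arXiv:2110.10445.

[9] S. Moriguchi, K. Murota, A. Tamura, and F. Tardella (2019). Scaling, proximity, and optimization of integrally convex functions, *Math. Program.*, **175**, 119–154.

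[10] S. Moriguchi, K. Murota, A. Tamura, and F. Tardella (2020). Discrete midpoint convexity, *Math. Oper. Res.*, **45**, 99–128.

[11] K. Murota (1998). Discrete convex analysis, *Math. Program.*, **83**, 313–371.

[12] K. Murota (2003). *Discrete Convex Analysis*, SIAM, Philadelphia.

[13] K. Murota, H. Saito, and R. Weismantel (2004). Optimality criterion for a class of nonlinear integer programs, *Oper. Res. Lett.*, **32**, 468–472.

[14] K. Murota and A. Shioura (2004). Fundamental properties of M-convex and L-convex functions in continuous variables, *IEICE Trans. Fundamentals*, **E87-A**, 1042–1052.

[15] R. T. Rockafellar (1970). *Convex Analysis*, Princeton University Press, Princeton.

[16] A. Schrijver (1986). *Theory of Linear and Integer Programming*, Wiley, Chichester.

[17] A. Tamura (2002). Deconvolution of an L$_2$-convex function, RIMS Preprint 1369, Kyoto University. Statement numbers refer to this preprint. See also: On convolution of L-convex functions, *Optim. Methods Softw.*, **18** (2003), 231–245.
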